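# On the range of fast convergence of a semismooth Newton method for topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Amstutz's regularized Newton method for binary control of the Poisson equation, near an optimum whose topological derivative vanishes transversally on an interior curve. Its radius of convergence is exactly of the order of the regularization parameter $\varepsilon$. Assume further that the principal eigenvalue $\kappa$ of an interface operator differs from 1. For initial shapes displaced along the principal eigenfunction, and as long as the error lies between a large multiple of $\varepsilon$ and $|\log\varepsilon|^{-12}$, two Newton steps move the interface, to leading order, like one step of the first order thresholding method. Logarithmic lower bounds on the number of iterations follow.

*Keywords:* topology optimization, semismooth Newton method, radius of convergence, lower bounds
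*MSC:* 49M15, 49K20, 49Q10, 65K10

## 1. Introduction

Consider a bounded connected Lipschitz domain $D\subset\mathbb R^2$, the operator $E=-\Delta$ with Dirichlet conditions, and data $y^\dagger\in L^2(D)$, $\nu\in\mathbb R$. The topology optimization problem

$$\underset{u:\,D\to\{0,1\}}{\text{Minimize}}\quad \frac12\int_D(E^{-1}u-y^\dagger)^2dx+\nu\int_Du\,dx$$

has the topological derivative $g_u=E^{-2}u-E^{-1}y^\dagger+\nu$. Amstutz [1] approximates its optimality conditions by

$$F^\varepsilon(u):=u\sqrt{\varepsilon^2+g_u^2}+\min(0,g_u)=0. \tag{1}$$

An inner loop computes the solution $u^\varepsilon$ of (1) by the iteration

$$u_{n+1}=u_n-G^\varepsilon(u_n)^{-1}F^\varepsilon(u_n), \tag{2}$$

where $G^\varepsilon$ is a slanting function. An outer loop decreases $\varepsilon$. Theorem 11 of [1] states that (2) converges locally and superlinearly in $L^2(D)$. Its proof shows that $G^\varepsilon$ is invertible in a ball of radius $c\varepsilon$, but it estimates neither the radius of convergence nor the number of steps. A related method for semilinear problems is developed in [2]. Multiplying out a square root before linearizing, as in (1), is also the device of Chan, Golub and Mulet [4].

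The method is meant to improve on first order schemes. The simplest of these is the thresholding iteration

$$u\mapsto Tu:=\chi_{[g_u<0]},$$

which belongs to the fixed point methods used in [3, 5]. For bang-bang problems with a transversal switching function, D. and G. Wachsmuth [8] differentiated the sign function. They used its derivative to explain the convergence of fixed point methods, and to obtain a locally superlinear Newton method without regularization. One could therefore expect (2) to be fast uniformly in $\varepsilon$ under transversality. We show that it is not. For a regular optimum (Definition 1), we obtain the following results.

- The radius of convergence of (2) lies between $c\varepsilon$ and $C\varepsilon$, in every $L^q$ norm (Theorem 4).
- Let $\kappa$ be the spectral radius of the linearization of $T$, and assume $\kappa\ne1$. For a class of iterates with error close to the principal mode, and of size between $M\varepsilon$ and $|\log\varepsilon|^{-12}$, two steps of (2) act on the interface like one step of $T$ (Theorem 8). The inner loop can thus require at least $(2-o(1))|\log\varepsilon|/|\log\kappa|$ steps. If $\kappa>1$, it can amplify an $L^1$ error of order $\varepsilon$ to at least $c|\log\varepsilon|^{-12}$ (Corollary 9).
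- A geometric outer loop with ratio close to 1, started near the regularized solution, needs one Newton step per value of $\varepsilon$. For radial problems with one interface and $\kappa<1$, no schedule with $\varepsilon_k\ge\exp(-\varepsilon_{k-1}^{-1/13})$ improves on this by more than a constant factor (Theorem 10).

These results come from the mass, across the interface, of the weight in the Newton system. This mass is close to 1 at the solution. Along the orbits considered, it is alternately large and close to 0. A large mass freezes the interface, and a vanishing mass removes the second order information. This differs from the peeling mechanism behind the growth of iteration counts for obstacle problems [7].

Section 2 introduces regular optima and Section 3 gathers preliminary facts. The inner and outer loops are analyzed in Sections 4 and 5. Section 6 gives examples with polynomial data for every $\kappa>0$.

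## 2. Regular optima

We write $K=E^{-2}$ and $p_u=-g_u$, and we denote the norm of $L^q(D)$ by $\|\cdot\|_q$. Constants $c,C>0$ never depend on $\varepsilon$.

**Definition 1.** *A control $u^*$ is a regular optimum if $\nu\neq0$ and, with $p^*=p_{u^*}$, the following holds: $u^*=\chi_{[p^*>0]}$, the set $\Gamma=[p^*=0]$ is nonempty, $p^*$ is $C^3$ near $\Gamma$, and $\nabla p^*\ne0$ on $\Gamma$.*

Such a control is a global minimizer [1, Theorem 3]. The $C^3$ regularity is automatic when $y^\dagger$ is smooth. **A regular optimum is fixed throughout Sections 2 to 5.**

Since $p^*$ is continuous on $\bar D$ and equals $-\nu$ on $\partial D$, the set $\Gamma$ is a finite union of closed curves in $D$. For small $t_0$, the flow of $\nabla p^*/|\nabla p^*|^2$ provides coordinates $(\sigma,t)\in\Gamma\times[-t_0,t_0]$ on $N=[|p^*|\le t_0]$ such that

$$p^*=t,\qquad dx=(1+O(|t|))\,d\mu(\sigma)\,dt,\qquad d\mu=ds/|\nabla p^*|.$$

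The curves $\sigma=\text{const}$ are called fibers. We denote by $\|\cdot\|_\Gamma$ the supremum norm on $\Gamma$ and by $\|\cdot\|_\mu$ the norm of $L^2(\mu)$. We set

$$\|v\|_Y=\|v\|_\infty+\sup_N|\partial_tv|,\qquad \langle f\rangle(\sigma)=\int_{-t_0}^{t_0}f(\sigma,t)\,dt.$$

The kernel of $K$ is $k(x,x')=\int_D\mathcal G(x,z)\mathcal G(z,x')dz$, where $\mathcal G>0$ is the Green function. The functions $\mathcal G(\cdot,x')$ are bounded in $L^4(D)$. Hence the functions $k(\cdot,x')$ are bounded in $L^\infty(D)$ and in $W^{2,4}_{loc}(D)\subset C^1(D)$. Define the interface operator

$$Sf(\sigma)=\int_\Gamma k(\sigma,\sigma')f(\sigma')\,d\mu(\sigma').$$

The bounds on $k$ and its symmetry yield, for $f\in L^1(D)$,

$$\|Kf\|_Y\le C\|f\|_1,\qquad \|Kf-S\langle f\rangle\|_\Gamma\le C\int_D|f||p^*|\,dx. \tag{3}$$

The operator $S$ is compact, symmetric and positive semidefinite on $L^2(\mu)$, with a continuous positive kernel. By Jentzsch's theorem [6], its largest eigenvalue $\kappa$ is simple and has a continuous eigenfunction $\phi>0$. We normalize $\|\phi\|_\mu=1$. The norm of $S$ on $\phi^\perp$ is denoted by $\kappa_2<\kappa$.

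Let $e_u=p_u-p^*=-K(u-u^*)$. If $\|u-u^*\|_1$ is small, then so is $\|e_u\|_Y$. Thus $\partial_tp_u\ge1/2$ in $N$, and

$$\text{meas}\,[|p_u|\le\tau]\le C\tau\qquad\forall\tau>0. \tag{4}$$

On each fiber, $p_u$ then has a single zero $x_u(\sigma)=-e_u(\sigma,0)(1+O(\|e_u\|_Y))$. Since $\langle Tu-u^*\rangle=-x_u$, we get from (3)

$$\|e_{Tu}+Se_u\|_\Gamma\le C\|u-u^*\|_1^2. \tag{5}$$

In this sense, $-S$ is the linearization of $T$.

## 3. Preliminary material

### 3.1. The Newton step

We use the real functions

$$\Phi(t)=\sqrt{\varepsilon^2+t^2},\quad \theta=\frac{\max(0,t)}{\Phi},\quad \alpha=\frac{\chi_{[t>0]}}{\Phi},\quad \psi=\frac t{\Phi^2},\quad \zeta=\frac{\varepsilon^2}{\Phi^2}=1-t\psi.$$

We set $\theta'=\alpha-\theta\psi$, which is the derivative of $\theta$ for $t\neq0$. Then

$$0\le\chi_{[t>0]}-\theta\le\zeta,\qquad 0\le\theta'\le\zeta/\Phi\le\zeta/\varepsilon.$$

Moreover, (4) implies

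$$\int_D\zeta(p_u)\,dx\le C\varepsilon. \tag{6}$$

Equation (1) reads $u=\theta(p_u)$. With $p=p_u$, the slanting function of [1] is $G^\varepsilon(u)=\Phi(p)(I+wK)$, where

$$w=w_u=\alpha(p)-u\psi(p)=\theta'(p)-(u-\theta(p))\psi(p). \tag{7}$$

Let $X=E^{-1}L^2(D)$, with the norm $\|v\|_X=\|Ev\|_2$. This space is compactly imbedded in $C(\bar D)$; see [1, Remark 4]. We have $(Kf,v)_X=\int_Dfv$. Define

$$Q_w(v,\xi)=(v,\xi)_X+\int_Dwv\xi\,dx.$$

**Lemma 2.** *The operator $G^\varepsilon(u)$ is invertible if and only if $Q_w$ is nondegenerate on $X$. In that case, let $u^+$ be the next iterate, $p^+=p_{u^+}$ and $d=p^+-p$. Then*

$$u^+=\theta(p)+wd, \tag{8}$$

$$w_{u^+}=\big[\alpha(p^+)-u\psi(p^+)\big]-\big[\alpha(p)-u\psi(p)\big]+u\zeta(p)\psi(p^+)+w\zeta(p^+). \tag{9}$$

*Proof.* The operator $wK$ is compact on $L^2(D)$. The maps $h\mapsto Kh$ and $v\mapsto-wv$ are inverse bijections between the kernels of $I+wK$ and of $Q_w$. This gives the first assertion. Formula (8) is (2), since $d=-K(u^+-u)$. From $p\,\alpha(p)=\theta(p)$ we deduce $u^+=u(1-\zeta(p))+wp^+$. Inserting this in $w_{u^+}=\alpha(p^+)-u^+\psi(p^+)$ gives (9). □

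The second bracket in (9) is $w$ itself. Its negative sign is the source of all the lower bounds below.

### 3.2. The regularized solutions

Equation (1) has a solution $u^\varepsilon$ by [1, Lemma 10]. We write $p^\varepsilon=p_{u^\varepsilon}$. The first estimate below is the analogue of the linear rate known for Tikhonov regularization [9].

**Lemma 3.** *The solution $u^\varepsilon$ is unique. For small $\varepsilon$ and $\varepsilon/2\le\varepsilon'\le\varepsilon$,*

$$\|u^\varepsilon-u^*\|_1\le C\varepsilon,\qquad \|u^\varepsilon-u^{\varepsilon'}\|_1\le C(\varepsilon-\varepsilon').$$

*Proof.* For $u\in L^2(D)$, put $z=p^\varepsilon-p_u$ and $f=\theta(p_u)-u$. As $\theta$ is nondecreasing,

$$\|z\|_X^2=-\int_D\big(\theta(p^\varepsilon)-\theta(p_u)+f\big)z\le\|f\|_1\|z\|_\infty .$$

Hence $\|z\|_\infty\le C\|f\|_1$, which proves uniqueness.

For $u=u^*$ we have $|f|\le\zeta(p^*)$, so $\|f\|_1\le C\varepsilon$. Since $\zeta(t+s)\le C\zeta(t)$ for $s=O(\varepsilon)$, estimate (6) gives $\|\theta(p^\varepsilon)-\theta(p_u)\|_1\le C\|z\|_\infty$. The first estimate follows. The second is obtained in the same way with $u=u^{\varepsilon'}$, using $|\partial_\varepsilon\theta|\le\zeta/\varepsilon$. □

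In particular, $\|p^\varepsilon-p^*\|_Y\le C\varepsilon$. Let $f(\tau,x)$ be a Borel function with $|f|\le C/(1+\tau^2)$. Assume that, for each $\sigma\in\Gamma$, the function $f(\tau,\cdot)$ is continuous at $\sigma$ for almost every $\tau$. The substitution $\tau=p^\varepsilon/\varepsilon$ on each fiber and dominated convergence give

$$\lim_{\varepsilon\to0}\frac1\varepsilon\int_Df(p^\varepsilon/\varepsilon,x)\,dx=\int_\Gamma\int_{\mathbb R}f(\tau,\sigma)\,d\tau\,d\mu(\sigma). \tag{10}$$

## 4. Analysis of the inner loop

Along an orbit of (2), we abbreviate $p_n=p_{u_n}$, $e_n=e_{u_n}$, $w_n=w_{u_n}$, $x_n=x_{u_n}$ and $d_n=p_{n+1}-p_n$.

### 4.1. The radius of convergence

Let $\rho_q(\varepsilon)$ be the supremum of the radii $\rho$ with the following property: for every $u_0\in L^2(D)$ with $\|u_0-u^\varepsilon\|_q<\rho$, the iteration (2) is well defined and converges to $u^\varepsilon$ in $L^2(D)$.

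**Theorem 4.** *There exist $c_1,c,C>0$ and $h\in C_c^\infty(D)$ such that the following holds for all small $\varepsilon$.*

1. *If $\|u_0-u^\varepsilon\|_1\le c_1\varepsilon$, then $u_1$ is well defined and*
$$\|u_1-u^\varepsilon\|_1\le\frac C\varepsilon\|u_0-u^\varepsilon\|_1^2\le\frac12\|u_0-u^\varepsilon\|_1.$$
2. *For some $\lambda=\lambda(\varepsilon)\in(0,1)$, the starting point $u_0=u^\varepsilon+\lambda\varepsilon h$ leads to an iterate $u_1$ at which $G^\varepsilon(u_1)$ is singular.*
3. *We have $c\varepsilon\le\rho_q(\varepsilon)\le C\varepsilon$ for all $1\le q\le\infty$.*

*Proof.* Put $z_n=p_n-p^\varepsilon$. By (8),

$$u_1-u^\varepsilon=w_0z_1-f,\qquad Q_{w_0}(z_1,\xi)=\int_Df\xi\quad\forall\xi\in X, \tag{11}$$

where $f=w_0z_0-\theta(p_0)+\theta(p^\varepsilon)$. The proof has five steps.

*Step 1: convergence.* Let $b=\|u_0-u^\varepsilon\|_1\le c_1\varepsilon$. Then $\|z_0\|_\infty\le Cb$ and $\|u_0-\theta(p_0)\|_1\le Cb$. By (7),

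$$\|w_0-\theta'(p_0)\|_1\le Cb/\varepsilon.$$

For small $c_1$ it follows that $Q_{w_0}(v,v)\ge\frac12\|v\|_X^2$ and $\|w_0\|_1\le C$. Since $|\theta''|\le3\zeta/\varepsilon^2$ away from $0$,

$$|\theta(p_0)-\theta(p^\varepsilon)-\theta'(p_0)z_0|\le C\frac{b^2}{\varepsilon^2}\zeta(p^\varepsilon)+C\frac b\varepsilon\chi_{[|p^\varepsilon|\le Cb]}.$$

Thus $\|f\|_1\le Cb^2/\varepsilon$ by (4) and (6), and (11) gives assertion 1.

Formula (8) also yields

$$\|u_{n+1}-u^\varepsilon\|_2\le C\varepsilon^{-1}\|u_n-u^\varepsilon\|_1\big(1+\|u_n-u^\varepsilon\|_2\big).$$

The iterates therefore converge in $L^2(D)$, and $\rho_q\ge c\varepsilon$. It remains to prove assertion 2, which implies $\rho_q\le C\varepsilon$.

*Step 2: construction of $h$.* A bar will indicate that $\varepsilon=1$. Define

$$\beta(\tau,s)=\bar\alpha(\tau+s)-\bar\theta(\tau)\bar\psi(\tau+s),\qquad \omega(s)=\int_{\mathbb R}\beta(\tau,s)\,d\tau.$$

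We have $\beta\ge0$ because $0\le\bar\theta\le1$. For bounded $s$, (7) shows that $\beta\le C/(1+\tau^2)$. It also shows that

$$\omega(s)=1+\int_{\mathbb R}\big(\bar\theta(\tau)-\bar\theta(\tau-s)\big)\bar\psi(\tau)\,d\tau\ge\tfrac12\log(1+s^2).$$

For the inequality we used $\|\bar\theta-\chi_{[\tau>0]}\|_{L^1(\mathbb R)}=1$ and $|\bar\psi|\le1/2$. The continuous function $\Psi(s)=s(\omega(s)-1)$ therefore tends to $\pm\infty$ as $s\to\pm\infty$.

Let $M_0>1$ be a constant, to be fixed in Step 4. Choose $s_+\ge M_0$ and $s_-\le-M_0$ with $\Psi(s_+)=-\Psi(s_-)$. Divide each component of $\Gamma$ into $2m$ arcs of equal $\mu$-measure. Take $v\in C_c^\infty(D)$ with values in $[s_-,s_+]$ which equals $s_+$ and $s_-$ on alternate arcs, except on a set of $\mu$-measure at most $1/m$.

As $m\to\infty$, the measures $\Psi(v)\mu$ tend to $0$ weakly-$*$. By compactness they tend to $0$ in the norm of $X'$. Let $c_X$ be the norm of the imbedding $X\subset C(\bar D)$, and fix $m$ so large that

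$$\|\Psi(v)\mu\|_{X'}\le\frac1{4c_X},\qquad \int_\Gamma\omega(v)\,d\mu\ge\frac12\mu(\Gamma)\log M_0. \tag{12}$$

We set $h=-\Delta^2v$.

*Step 3: the first iterate.* For $\lambda\in[0,1]$, let $u_0=u^\varepsilon+\lambda\varepsilon h$. Then $z_0=\lambda\varepsilon v$ and

$$w_0=\varepsilon^{-1}\beta(p^\varepsilon/\varepsilon,\lambda v)-\lambda\varepsilon h\psi(p_0).$$

Since $\varepsilon|\psi|\le\sqrt\zeta$, the last term is $O(\sqrt\varepsilon)$ in $L^1(D)$. Hence, for small $\varepsilon$ and uniformly in $\lambda$, we have $Q_{w_0}\ge\frac12\|\cdot\|_X^2$, $\|w_0\|_1=O(1)$ and $\|f\|_1=O(\varepsilon)$. By (11), $u_1$ is well defined and $\|u_1-u^\varepsilon\|_1=O(\varepsilon)$. In particular, (4) and (6) apply to $u_0$ and $u_1$, with constants independent of $v$.

Now take $\lambda=1$. By (10), $f/\varepsilon$ tends to $\Psi(v)\mu$ weakly-$*$, and therefore in $X'$. Then (11) and (12) give $\|z_1\|_\infty\le\varepsilon$ for small $\varepsilon$.

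*Step 4: the second Newton system is indefinite for $\lambda=1$.* Identity (9) reads

$$w_1+w_0=\varepsilon^{-1}\beta(p^\varepsilon/\varepsilon,z_1/\varepsilon)-\varepsilon h\psi(p_1)+u_0\zeta(p_0)\psi(p_1)+w_0\zeta(p_1).$$

For small $\varepsilon$ we have $|z_1|\le\varepsilon$, $|u_0|\le2$ and $|w_0|\le2/\varepsilon$. By (6), $\|w_1+w_0\|_1\le C_1$ for small $\varepsilon$, where $C_1$ does not depend on $v$ or $M_0$.

Fix $\xi\in C_c^\infty(D)$ with $0\le\xi\le1$ and $\xi=1$ on $\Gamma$. By (10) and (12),

$$\limsup_{\varepsilon\to0}Q_{w_1}(\xi,\xi)\le\|\xi\|_X^2+C_1-\tfrac12\mu(\Gamma)\log M_0 .$$

We fix $M_0$ so that the right hand side is negative.

*Step 5: a singular system.* The map $u\mapsto w_u$ is continuous in $L^2(D)$ at every $u$ for which $[p_u=0]$ has measure zero. By Step 3, $u_1$ and $w_1$ therefore depend continuously on $\lambda$. So does $\inf_{\|\xi\|_X=1}Q_{w_1}(\xi,\xi)$. This infimum is at least 1 for $\lambda=0$ and negative for $\lambda=1$, so it vanishes for some $\lambda$. Since $Q_{w_1}$ is a compact perturbation of the inner product, it is then degenerate. Lemma 2 completes the proof. □

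The obstruction in Theorem 4 concerns special starting points. We now show that the method is also slow along whole families of well defined orbits.

### 4.2. Reduction to the interface

In the rest of this section, $a$ is the size of the error on $\Gamma$. We assume

$$\varepsilon\le1/M,\qquad M\varepsilon\le a\le|\log\varepsilon|^{-12}, \tag{13}$$

with $M$ large, and we set $\ell=\log(a/\varepsilon)$. Thus $\ell\ge\log M$, $a\le\ell^{-12}$ and $\varepsilon/a=e^{-\ell}$. Constants do not depend on $a$ or $M$.

**Lemma 5.** *Let $\ell/2\le W\le2\ell$ on $\Gamma$. If $d$ is bounded and $d+S(Wd)=Sf_1+f_0$, then*

$$\|d\|_\Gamma\le C\big(\ell^{-1/2}\|f_1\|_\mu+\ell^{1/2}\|f_0\|_\Gamma\big).$$

*Proof.* Put $\tilde d=d-f_0$, $f=f_1-Wf_0$ and $z=f-W\tilde d$. Then $\tilde d=Sz$, and

$$\int_\Gamma zSz\,d\mu=\int_\Gamma(f\tilde d-W\tilde d^2)\,d\mu\le\frac{\|f\|_\mu^2}{2\ell}.$$

The Cauchy–Schwarz inequality for the positive semidefinite kernel $k$ gives $|Sz(\sigma)|^2\le k(\sigma,\sigma)\int_\Gamma zSz\,d\mu$. The result follows. □

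**Lemma 6.** *Let $A>0$, and assume (13) with $M$ large enough, depending on $A$. Suppose that $\|u-u^*\|_1\le Aa\ell^2$ and $\|w_u\|_1\le A\ell^2$. Suppose also that $W=\langle w_u\rangle$ satisfies either $\ell/2\le W\le2\ell$ on $\Gamma$, or $|W|\le\ell^{-1/2}$ on $\Gamma$. Then $G^\varepsilon(u)$ is invertible, the increment $d=p^+-p$ satisfies $\|d\|_Y\le C\ell^{-7}$, and*

$$d+S(Wd)=-(I+S)e_u+O(a\ell^{-3})\quad\text{uniformly on }\Gamma. \tag{14}$$

*Proof.* Let $R=u-\theta(p)$. By (4) and (6), $\|R\|_1\le Ca\ell^2$. By (7), $|wp|\le\zeta(p)+|R|$. Hence

$$\int_D|w||p^*|\le\|wp\|_1+\|e_u\|_\infty\|w\|_1\le Ca\ell^4.$$

Suppose that $v\in X$ solves $v+K(wv)=Kf$. In $N$ we have $|v-v(\sigma,0)|\le\|v\|_Y|p^*|$. Outside $N$ we have $|v|\le C\|v\|_Y|p^*|$. Therefore (3) gives

$$\|v\|_Y\le C\big(\|f\|_1+\ell^2\|v\|_\Gamma+a\ell^4\|v\|_Y\big),$$

$$\|v+S(Wv)-Kf\|_\Gamma\le Ca\ell^4\|v\|_Y. \tag{15}$$

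Lemma 5 in the first case, or a Neumann series in the second, yields $\|v\|_\Gamma\le C\ell(\|f\|_1+a\ell^4\|v\|_Y)$. As $a\ell^7$ is small, we conclude that $\|v\|_Y\le C\ell^3\|f\|_1$.

Taking $f=0$ proves the invertibility. The increment $d$ corresponds to $f=R$, so $\|d\|_Y\le Ca\ell^5\le C\ell^{-7}$. The right hand side of (15) is then $O(a^2\ell^9)=O(a\ell^{-3})$. Finally, by (5) and (6),

$$KR=-e_u+e_{Tu}+O(\varepsilon)=-(I+S)e_u+O(a^2\ell^4+\varepsilon)\quad\text{on }\Gamma.\qquad\square$$

### 4.3. Two Newton steps and one thresholding step

For a locally Lipschitz function $\xi$ on a subset $Z$ of a fiber, put

$$|\xi|_{a,Z}=\sup_Z|\xi|+a\operatorname*{ess\,sup}_Z|\xi'|.$$

This norm is submultiplicative. We omit $Z$ when it is the whole fiber. The dual norm is $|f|_a^*=\sup\{|\int f\xi\,dt|:|\xi|_a\le1\}$.

Assume $\kappa\ne1$ and fix $\Lambda\ge2$. Let

$$c_0=\tfrac14\min\phi\cdot\min\big(|1-\kappa^{1/2}|,|1-\kappa^{-1/2}|\big).$$

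Choose $\gamma>0$ such that $\|f\|_\mu\le\gamma$ implies $\|S^2f\|_\Gamma\le c_0/2$ and $\|S(I+S)f\|_\Gamma\le\min\phi$. On the fiber through $\sigma$, define

$$Z_a=\begin{cases}[\,|t|<\kappa^{-1/2}a\phi(\sigma)\,]&\text{if }\kappa<1,\\ [\,|t|>\kappa^{-1/2}a\phi(\sigma)\,]&\text{if }\kappa>1.\end{cases}$$

This set will contain the current and future positions of the interface. It excludes the earlier positions, where the iterates have large spikes.

**Definition 7.** *Let $s\in\mathbb R$ with $a=|s|>\varepsilon$, and let $\ell=\log(a/\varepsilon)$. The class $\mathcal C(s)$ consists of all $u\in L^2(D)$ such that:*

- (a) $\|u-u^*\|_1\le a\ell^2$;
- (b) $|u-u^*|_a^*\le a\ell^{1/4}$ *on almost every fiber;*
- (c) $|u|_{a,Z_a}\le\Lambda$ *on almost every fiber;*
- (d) *on $\Gamma$, $e_u=s\phi+S^2f_2+Sf_1+f_0$, where*
$$f_2\perp\phi,\quad \|f_2\|_\mu\le\gamma a,\quad \|f_1\|_\Gamma\le a\ell^{-2/3},\quad \|f_0\|_\Gamma\le a\ell^{-2}.$$

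Under (13), condition (d) implies $ca\le|e_u|\le Ca$ on $\Gamma$.

The class contains binary designs. Let $u=\chi_{[t>s\phi/\kappa+f_1]}$ in $N$ and $u=u^*$ elsewhere, where $f_1(\sigma)$ is any measurable function with $|f_1|\le a\ell^{-2/3}$. Assume (13) with $M$ large. Then (a) and (b) hold, $u$ is locally constant on $Z_a$, and (3) gives (d) with $f_2=0$ and $f_0=O(a^2)$.

**Theorem 8.** *Let $\kappa\ne1$ and $\Lambda\ge2$. There exist $M$ and $C$ with the following property. If $a=|s|$ satisfies (13) and $u_0\in\mathcal C(s)$, then $u_1$ and $u_2$ are well defined, and*

$$\|g_{u_1}-g_{u_0}\|_\Gamma\le Ca\ell^{-1},\qquad \|g_{u_2}-g_{Tu_0}\|_\Gamma\le Ca\ell^{-3/4}. \tag{16}$$

*Moreover, $u_2\in\mathcal C(s')$ for some $s'$ with $|s'+\kappa s|\le Ca\ell^{-2/3}$.*

*Proof.* Constants may depend on $\Lambda$, and $M$ is increased whenever needed. Estimates on fibers are uniform in $\sigma$. We write $\delta=\varepsilon/a=e^{-\ell}$. The proof has six steps.

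*Step 1: splitting the fibers.* By (a) and (d), $|x_0+s\phi|\le c_0a$. By the choice of $c_0$, the interval $V=[x_0-2c_0a,x_0+2c_0a]$ satisfies

$$V\subset Z_a,\qquad Z_{a'}\subset Z_a\setminus V\quad\text{whenever }a'=\kappa a+O(a\ell^{-2/3}). \tag{17}$$

Let $\mathcal O$ be the complement in $D$ of the layer $[|t-x_0|\le c_0a]$, and let $O$ be its intersection with the fiber. Let $\eta$ be a cutoff on the fiber, equal to 1 on the layer and supported in $V$, with $0\le\eta\le1$ and $|\eta|_a\le C$. Put $H=Tu_0$ and $r_i=u_i-H$. By (a) and (b),

$$\|r_0\|_1\le Ca\ell^2,\qquad |r_0|_a^*\le Ca\ell^{1/4}. \tag{18}$$

Let $i\in\{0,1\}$, and suppose that

$$\|e_i\|_Y\le C\ell^{-7},\qquad |x_i-x_0|\le Ca/\ell. \tag{19}$$

This holds for $i=0$, and Step 3 will establish it for $i=1$. We record three consequences.

First, on $\mathcal O$ we have $\chi_{[p_i>0]}=H$ and $|p_i|\ge c(a+|p^*|)$. Thus, on $\mathcal O$,

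$$w_i=\frac{H-\theta(p_i)}{\Phi(p_i)}-r_i\psi(p_i),\qquad \sup_{\mathcal O}|\psi(p_i)|+|\psi(p_i)|_{a,O}\le\frac Ca. \tag{20}$$

The first term of $w_i$ is at most $C\zeta(p_i)/a$. Its integrals over $O$ and over $\mathcal O$ are therefore at most $C\delta$.

Second, suppose that $u_{i+1}$ exists, with $\|d_i\|_Y\le C\ell^{-7}$ and $\|d_i\|_\Gamma\le Ca$. Then (8) gives, on $\mathcal O$,

$$r_{i+1}=m_ir_i+b_i,\qquad m_i=-\psi(p_i)d_i,\qquad b_i=(\theta(p_i)-H)\Big(1-\frac{d_i}{\Phi(p_i)}\Big). \tag{21}$$

Since $|d_i|\le\|d_i\|_\Gamma+C\ell^{-7}|p^*|$, we have

$$\sup_{\mathcal O}|m_i|+|m_i|_{a,O}\le C\Big(\frac{\|d_i\|_\Gamma}a+\ell^{-7}\Big),\quad |b_i|\le C\zeta(p_i),\quad |b_i|_{a,O}\le C\delta. \tag{22}$$

Third, $\int_V\Phi(p_i)^{-1}dt\le C\ell$ and $\partial_tp_i=1+O(\ell^{-7})$. The functions $A(p)=\operatorname{arsinh}(\max(0,p)/\varepsilon)$ and $B(p)=\log(\Phi(p)/a)$ are primitives of $\alpha$ and $\psi$. By (c) and (17), $|\eta u_0|_a\le C$. Integration by parts yields

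$$\int\eta\big[\alpha(p_i)-u_0\psi(p_i)\big]dt=-\int\eta'A(p_i)\,dt+\int(\eta u_0)'B(p_i)\,dt+O(\ell^{-6}). \tag{23}$$

*Step 2: the first weight has mass close to $\ell$.* On the support of $\eta'$, the function $A(p_0)$ vanishes to the left of $x_0$ and equals $\ell+O(1)$ to the right. Also $\int_V|B(p_0)|dt\le Ca$. So (23) gives $\int\eta w_0\,dt=\ell+O(1)$. The remaining part of $w_0$ is controlled by (18) and (20). We obtain

$$W_0:=\langle w_0\rangle=\ell+O(\ell^{1/4}),\qquad \|w_0\|_1\le C\ell^2.$$

Hence Lemma 6 applies to $u_0$.

*Step 3: the first step is short.* With $f_2$ as in (d), set

$$z=-S(I+S)(\kappa^{-2}s\phi+f_2)=-(1+\kappa^{-1})s\phi-S(I+S)f_2.$$

The choice of $\gamma$ ensures that $ca\le|z|\le Ca$ on $\Gamma$. By (d) and (14),

$$d_0+S(W_0d_0)=Sz-S(I+S)f_1+O(a\ell^{-2}).$$

Now $z/\ell$ is the image under $S$ of a function of $L^2(\mu)$ norm $O(a/\ell)$. Moreover $(1-W_0/\ell)z=O(a\ell^{-3/4})$. Consequently $\tilde d=d_0-z/\ell$ satisfies

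$$\tilde d+S(W_0\tilde d)=S\tilde f+O(a\ell^{-2}),\qquad\|\tilde f\|_\mu\le Ca\ell^{-2/3}.$$

Lemma 5 gives $\|\tilde d\|_\Gamma\le Ca\ell^{-7/6}$. Together with $\|d_0\|_Y\le C\ell^{-7}$, this shows that

$$ca/\ell\le|d_0|\le Ca/\ell\quad\text{on }\Gamma\text{ and on }V. \tag{24}$$

This proves the first estimate in (16), as well as (19) for $i=1$. The bound on $m_0$ in (22) becomes $C/\ell$.

*Step 4: the second weight has almost no mass.* By (18) and (20)–(22),

$$\int(1-\eta)w_1\,dt=-\int r_0(1-\eta)m_0\psi(p_1)\,dt+O(\delta)=O(\ell^{-3/4}).$$

On $V$ we use (9). Its last two terms are bounded by

$$C\frac{\zeta(p_0)}{\Phi(p_1)}+C\frac{\zeta(p_1)}{\Phi(p_0)}.$$

By (24), $\max(|p_0|,|p_1|)\ge ca/\ell$ on $V$. The integral of this bound over $V$ is therefore $O(\delta\ell+\delta^2\ell^3)$.

The two brackets in (9) are handled by (23). On the support of $\eta'$ we have $|A(p_1)-A(p_0)|\le C/\ell$. To estimate the term with $B$, let $V_0=[|t-x_0|\le C_2a/\ell]$, with $C_2$ so large that $|d_0|\le|p_0|/2$ on $V\setminus V_0$. Then

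$$|B(p_1)-B(p_0)|\le\frac{Ca}{\ell|t-x_0|}\ \text{ on }V\setminus V_0,\qquad \int_{V_0}\Big|\log\frac{\ell\,\Phi(p_i)}a\Big|dt\le\frac{Ca}\ell\quad(i=0,1).$$

Thus $\int_V|B(p_1)-B(p_0)|dt\le Ca\ell^{-1}\log\ell$. We arrive at

$$\int\eta w_1\,dt=O(\ell^{-1}\log\ell),\qquad W_1:=\langle w_1\rangle=O(\ell^{-3/4}). \tag{25}$$

We also need two bounds without cancellation. On $V$, (9) gives $|w_1|\le C/\Phi(p_0)+C/\Phi(p_1)$. On $V\setminus V_0$, the difference of the two brackets in (9) is at most $Ca\ell^{-1}|t-x_0|^{-2}$. Hence

$$\int_V|w_1|\,dt\le C\ell,\qquad \int_V|w_1||t-x_0|\,dt\le Ca. \tag{26}$$

*Step 5: the second step is a thresholding step.* By (18), (21) and (22), $\|r_1\|_{L^1(\mathcal O)}\le Ca\ell$. By (8) and (24), $\int_V|u_1|dt\le Ca$. With (20) and (26), this gives

$$\|u_1-u^*\|_1\le Ca\ell,\qquad\|w_1\|_1\le C\ell.$$

In view of (25), Lemma 6 applies to $u_1$. Equation (14) first yields $\|d_1\|_\Gamma\le Ca$. It then yields, on $\Gamma$,

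$$e_2=-Se_0-S(d_0+W_1d_1)+O(a\ell^{-3}),\qquad \|d_0+W_1d_1\|_\Gamma\le Ca\ell^{-3/4}. \tag{27}$$

Comparison with (5) proves the second estimate in (16).

*Step 6: return to the class.* Write $f_1=\lambda\phi+f_1^\perp$ with $f_1^\perp\perp\phi$, and set

$$s'=-\kappa s-\kappa^2\lambda,\qquad f_2'=-Sf_2-f_1^\perp,\qquad f_1'=-f_0-d_0-W_1d_1.$$

Then $|s'+\kappa s|\le Ca\ell^{-2/3}$. With $a'=|s'|$, we have $\log(a'/\varepsilon)=\ell+O(1)$. By (27),

$$e_2=s'\phi+S^2f_2'+Sf_1'+O(a\ell^{-3}).$$

Here $\|f_2'\|_\mu\le\kappa_2\gamma a+Ca\ell^{-2/3}\le\gamma a'$ and $\|f_1'\|_\Gamma\le Ca\ell^{-3/4}$. So (d) holds for large $M$.

On $\mathcal O$ we have $r_2=m_1m_0r_0+m_1b_0+b_1$, where $m_1m_0$ is $O(1/\ell)$ in the norms of (22). By (17), (18) and (c),

$$\|r_2\|_{L^1(\mathcal O)}\le Ca\ell,\qquad |(1-\eta)r_2|_a^*\le Ca,\qquad |r_2|_{a,Z_{a'}}\le C/\ell.$$

Since $H$ is locally constant on $Z_{a'}$, we get $|u_2|_{a',Z_{a'}}\le1+C/\ell\le\Lambda$. This is (c).

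On $V$ we have $u_2=\theta(p_1)+w_1d_1$ and $|d_1|_{a,V}\le Ca$. By (26), $\int_V|u_2|dt\le Ca\ell$. For $|\xi|_a\le1$, we have $d_1\xi=(d_1\xi)(x_0)+O(|t-x_0|)$ on $V$. So (25) and (26) give $|\int\eta w_1d_1\xi\,dt|\le Ca$. Altogether,

$$\|u_2-u^*\|_1\le Ca\ell,\qquad |u_2-u^*|_{a'}^*\le Ca.$$

These bounds imply (a) and (b) for large $M$. □

Theorem 8 can be iterated. Let $u_0\in\mathcal C(s_0)$, where $|s_0|$ satisfies (13). We obtain $u_{2j}\in\mathcal C(s_j)$ for $j\le J$, where $J$ is the first index at which $|s_J|$ violates (13). With $\ell_j=\log(|s_j|/\varepsilon)$,

$$\ell_{j+1}-\ell_j=\log\kappa+O(\ell_j^{-2/3}),\qquad j<J. \tag{28}$$

We take $M$ so large that the error term is at most $\frac12|\log\kappa|$. After increasing $M$ once more, (3), (16) and Lemma 3 give

$$\|u_n-u^\varepsilon\|_1\ge c|s_j|>\varepsilon\qquad\text{for }n\in\{2j,2j+1\},\ j<J. \tag{29}$$

**Corollary 9.** *Let $\kappa\ne1$. For all small $\varepsilon$ there is a binary starting point $u_0$ whose iterates are well defined and satisfy*

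$$\|u_n-u^\varepsilon\|_1>\varepsilon\qquad\text{for all }n\le(2-o(1))\frac{|\log\varepsilon|}{|\log\kappa|}.$$

*If $\kappa<1$, then $\|u_0-u^\varepsilon\|_1\le C|\log\varepsilon|^{-12}$. If $\kappa>1$, then $\|u_0-u^\varepsilon\|_1\le C\varepsilon$, and yet some iterate satisfies $\|u_n-u^\varepsilon\|_1\ge c|\log\varepsilon|^{-12}$.*

*Proof.* Take a binary design in $\mathcal C(s_0)$, with $s_0=|\log\varepsilon|^{-12}$ if $\kappa<1$ and $s_0=M\varepsilon$ if $\kappa>1$. The numbers $\ell_j$ cross the interval $[\log M,\,|\log\varepsilon|-12\log|\log\varepsilon|\,]$ monotonically. By (28), $J=(1+o(1))|\log\varepsilon|/|\log\kappa|$. The assertions follow from (29), the last one with $j=J-1$. □

## 5. The outer loop

In [1], the inner loop for $\varepsilon_k$ starts at $u^{\varepsilon_{k-1}}$. Let $n_k$ be the smallest $n\ge1$ for which its iterates satisfy $\|u_n-u^{\varepsilon_k}\|_1\le\varepsilon_k$. We set $n_k=\infty$ if there is no such $n$.

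**Theorem 10.** *There exist $r\in(0,1)$ and $c,C,M_1>0$ such that the following holds for all small $\varepsilon_0$.*

1. *Let $\varepsilon_k=r^k\varepsilon_0$ and $\|v_0-u^{\varepsilon_0}\|_1\le c_1\varepsilon_0/2$. Define $v_k$ by one Newton step for $F^{\varepsilon_k}$ from $v_{k-1}$. Then all $v_k$ are well defined, and $\|v_k-u^*\|_1\le C\varepsilon_k$.*
2. *Assume that $D$ is a disc, $y^\dagger$ is radial, $\Gamma$ is a single circle and $\kappa\neq1$. Let $(\varepsilon_k)$ be any decreasing sequence with $\varepsilon_k\ge\exp(-\varepsilon_{k-1}^{-1/13})$. If $\kappa<1$, then*
$$n_1+\dots+n_k\ge c\log(\varepsilon_0/\varepsilon_k).$$
*If $\kappa>1$ and $\varepsilon_k\le\varepsilon_{k-1}/M_1$, then some iterate of the $k$-th inner loop lies at $L^1$ distance at least $c|\log\varepsilon_k|^{-12}$ from $u^{\varepsilon_k}$.*

*Proof.* 1. Suppose that $\|v_{k-1}-u^{\varepsilon_{k-1}}\|_1\le c_1\varepsilon_{k-1}/2$. For $r$ close to 1, Lemma 3 gives

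$$\|v_{k-1}-u^{\varepsilon_k}\|_1\le\big(c_1/2+C(1-r)\big)\varepsilon_{k-1}\le c_1\varepsilon_k.$$

Theorem 4 then yields $\|v_k-u^{\varepsilon_k}\|_1\le c_1\varepsilon_k/2$. We conclude by induction and Lemma 3.

2\. By (10), $(u^\varepsilon-Tu^\varepsilon)/\varepsilon$ tends to $-\mu$ weakly-$*$. With (5) and Lemma 3, this gives

$$(I+S)e_{u^\varepsilon}=\varepsilon S1+o(\varepsilon)\quad\text{on }\Gamma.$$

By uniqueness, $u^\varepsilon$ is radial and $\phi$ is constant. Therefore $e_{u^\varepsilon}$ is constant on $\Gamma$, with value $\varepsilon\kappa/(1+\kappa)+o(\varepsilon)$.

Apply this to $u_0=u^{\varepsilon_{k-1}}$. On $\Gamma$ we have $e_0=s_0\phi$, with $c\varepsilon_{k-1}\le s_0\le C\varepsilon_{k-1}$. By symmetry and Lemma 3, the integral of $|u_0-u^*|$ over each fiber is at most $Cs_0$. Moreover $0\le u_0\le1$ and $|\partial_tu_0|\le2/\varepsilon_{k-1}$. So (c) holds with a constant $\Lambda$ depending only on the data.

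Let $M$ correspond to this $\Lambda$, and suppose that $\varepsilon_{k-1}/\varepsilon_k\ge M_1$, with $M_1$ large. Since $|\log\varepsilon_k|^{-12}\ge\varepsilon_{k-1}^{12/13}$, condition (13) holds with $\varepsilon=\varepsilon_k$ and $a=s_0$. Furthermore $u_0\in\mathcal C(s_0)$.

For $\kappa>1$, the claim is (29) with $j=J-1$. For $\kappa<1$, (28) and (29) give

$$n_k\ge2J\ge\frac{\ell_0-\log M}{|\log\kappa|}\ge c\log\frac{\varepsilon_{k-1}}{\varepsilon_k}.$$

When $\varepsilon_{k-1}/\varepsilon_k<M_1$, the same lower bound holds with a smaller $c$, because $n_k\ge1$. It remains to sum over $k$. □

## 6. Examples

### 6.1. Polynomial data with prescribed $\kappa$

Let $D$ be the unit disc, and let $u^*$ be the characteristic function of the concentric disc of radius $1/2$. The function $Ku^*$ is radial and of class $C^3$. On the small disc it solves $\Delta^2Ku^*=1$, so it coincides there with a radial polynomial $P_0$. With $q=1/4-|x|^2$, we have $|P_0-Ku^*|\le A|q|^3$ in $D$ for some $A$. For $\lambda>0$, set

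$$P=P_0+\lambda q+Aq^3,\qquad y^\dagger=-\Delta P,\qquad \nu=-P|_{\partial D}.$$

Then $p_{u^*}=P-Ku^*$ has the sign of $q$. Its gradient has length $\lambda$ on $\Gamma=[q=0]$, and $\nu>0$. Thus $u^*$ is a regular optimum.

Since $d\mu=ds/\lambda$, the eigenvalue $\kappa$ is a fixed positive multiple of $1/\lambda$. It takes every value in $(0,\infty)$. Both cases of Corollary 9 and of Theorem 10 therefore occur with a polynomial target and a disc as optimal shape.

### 6.2. Concluding remarks

At a regular optimum, the scale $\varepsilon$ in the proof of [1, Theorem 11] cannot be improved. For the examples with $\kappa<1$, a geometric update of $\varepsilon$ with ratio close to 1 is optimal up to a constant factor among the schedules of Theorem 10. The cause is the term $(u-\theta(p))\psi(p)$ in (7). This term is absent when the equivalent equation $u=\theta(p_u)$ is linearized.

Our results concern the undamped method in function space, and not its behavior on a fixed mesh. Theorem 8 leaves out the case $\kappa=1$. For $\kappa>1$, we have not followed the orbit after it leaves the range (13), and we do not claim that it never returns.

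## References

[1] S. Amstutz. A semismooth Newton method for topology optimization. *Nonlinear Anal.*, 73:1585–1595, 2010.

[2] S. Amstutz and A. Laurain. A semismooth Newton method for a class of semilinear optimal control problems with box and volume constraints. *Comput. Optim. Appl.*, 56:369–403, 2013.

[3] J. Céa, A. Gioan, and J. Michel. Quelques résultats sur l'identification de domaines. *Calcolo*, 10:207–232, 1973.

[4] T. F. Chan, G. H. Golub, and P. Mulet. A nonlinear primal-dual method for total variation-based image restoration. *SIAM J. Sci. Comput.*, 20:1964–1977, 1999.

[5] K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.*, 51:931–939, 2012.

[6] R. Jentzsch. Über Integralgleichungen mit positivem Kern. *J. Reine Angew. Math.*, 141:235–244, 1912.

[7] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

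[8] D. Wachsmuth and G. Wachsmuth. Continuous differentiability of the signum function and Newton's method for bang-bang control. arXiv:2509.24829, 2025.

[9] G. Wachsmuth and D. Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM Control Optim. Calc. Var.*, 17:858–886, 2011.
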